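\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=20mm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\up}{{\rm up}}
\newcommand{\low}{{\rm low}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\ran}{\operatorname{range}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Necessary and sufficient conditions for strong consistency of total least squares\\
with row and column constraints in growing dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study errors-in-variables regression in which some rows and columns of the data are exact. For fixed dimensions and convergent normalized Gram matrices, Aishima proved strong consistency of the constrained total least squares solution and of an estimator built from orthogonal projections. We let the numbers of regressors, responses, exact rows and exact columns all grow, and we impose only a lower bound on the strength of the design. Under regularity assumptions on the growth rates, we give explicit conditions that are necessary and sufficient for each estimator to be strongly consistent for all such designs. The conditions determine the exact trade-off between dimension, design strength and the tails of the noise. They also separate the two estimators: exact rows lower the design strength needed by the constrained solution, but not that needed by the projection estimator.
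\end{abstract}

\section{Introduction}
Many data fitting problems lead to an overdetermined system $AX\approx B$ with noise in both $A$ and $B$. The standard estimator of $X$ is the total least squares (TLS) solution, whose strong consistency goes back to Gleser~\cite{Gleser}. When some rows and columns are exact, one uses the constrained TLS (CTLS) solution~\cite{Demmel}. Aishima~\cite{Aishima} proved that it is strongly consistent, and introduced a second consistent estimator based on orthogonal projections.

Those theorems fix all dimensions and require the Gram matrix of the design to grow in proportion to the sample size. For problems without exact rows, the second requirement was weakened by Kukush and Van Huffel~\cite{KVH} and by Shklyar~\cite{Shklyar}. Their results also fix the dimensions and give only sufficient conditions.

Our aim is to find the exact range of strong consistency when the dimensions grow. Let $m$ be the number of noisy rows, $k$ the number of exact columns and $p$ the number of noisy columns. Let $q\le p$ be the number of noisy directions left free by the exact rows, and let $\lambda$ be the smallest eigenvalue of the design Gram matrix under the row constraints. Theorems~\ref{thm:ctls} and~\ref{thm:proj} characterize strong consistency over the class of designs described by these quantities. Two special cases show the form of the answer.
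\begin{itemize}
\item Let $\lambda\asymp m^\beta$ with $\beta>1/2$, and $p\asymp m^\gamma$. The CTLS solution is strongly consistent if and only if $k=o(m^\beta)$, $q=o(m^{2\beta-1})$, and the noise has a finite moment of order $2(1+\gamma)/\beta$. The setting of~\cite{Aishima} is $\beta=1$, $\gamma=0$ with $k$ fixed.
\item If the noise has eight moments, the criterion is
\[
k+\sqrt{m\,(q+\min\{p,\log m\}+\log\log m)}=o(\lambda).
\]
\end{itemize}
For the projection estimator, $q$ must be replaced by $p$ as soon as one exact column is allowed.

Section~\ref{sec:prev} reviews earlier work, and Section~\ref{sec:aim} sets up the problem and the probabilistic tools. Section~\ref{sec:suff} proves sufficiency. Section~\ref{sec:nec} proves necessity and derives the special cases above. Section~\ref{sec:concl} concludes.

\section{Previous study}\label{sec:prev}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $f_1,f_2,\ldots$ for the standard basis vectors. Positive constants $K,c$ may change from line to line.

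\subsection{The constrained problem and two estimators}
The data $A\in\R^{(j+m)\times n}$ and $B\in\R^{(j+m)\times\ell}$ have $j$ exact rows and $m$ noisy rows. (In~\cite{Aishima}, $m$ counts both kinds.) The first $k$ columns of $A$ are exact. Write
\[
A=\begin{bmatrix}A_\up\\A_\low\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
[A\ \ B]=\begin{bmatrix}C_\up\\C_\low\end{bmatrix},\quad
C_\low=[A_{21}\ \ C_{22}],\quad A_{11}\in\R^{j\times k}.
\]
Put $p=n-k+\ell$ and $J=[0_{p\times k}\ \ I_p]$. With bars for the nonrandom true values, the model is
\begin{equation}\label{eq:model}
\bar AX=\bar B,\qquad C_\up=\bar C_\up,\qquad C_\low=\bar C_\low+EJ,
\end{equation}
where $E\in\R^{m\times p}$ is random. We define
\[
Y=\begin{bmatrix}X\\-I\end{bmatrix},\quad W=E^\top E,\quad \cN=\ker C_\up,\quad
q=\dim J\cN=p-{\rm rank}(A_\up)+{\rm rank}(A_{11}).
\]
The CTLS solution $X_{\rm ctls}$ is the minimizing $X'$ in
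\begin{equation}\label{eq:ctls}
\min_{X',\Delta}\|\Delta\|_{\rm F}^2\quad\text{subject to}\quad
C_\up Y'=0,\quad (C_\low+\Delta J)Y'=0,\quad Y'=\begin{bmatrix}X'\\-I\end{bmatrix}.
\end{equation}

The projection estimator $\widehat X$ of~\cite{Aishima} is defined as follows. Let $\Pi$ be the orthogonal projector onto $\ran(A_{21})^\perp$. Choose a shift $\mu$ between the smallest and the $\ell$th smallest eigenvalue of $G=C_{22}^\top\Pi C_{22}$, and put
\[
F=C_\low^\top C_\low-\mu J^\top J.
\]
Then $[\widehat X^\top\ -I]^\top$ spans the same space as the Ritz vectors of $F$ on $\cN$ for the $\ell$ smallest Ritz values.

\subsection{Consistency analysis in fixed dimensions}
\begin{theorem}[Aishima {\cite[Theorems 4 and 5]{Aishima}}]\label{thm:old}
Fix $j,k,n,\ell,X$ and $A_\up$, with ${\rm rank}(A_\up)=j<n$. Let the rows of $E$ be i.i.d.\ with mean zero and covariance $\sigma^2I$, and let $m^{-1}A_{21}^\top A_{21}$ have a positive definite limit.
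\begin{enumerate}
\item[(i)] If $m^{-1}\bar C_\low^\top\bar C_\low$ has a limit whose compression to $\cN$ has rank $n-j$, then $\widehat X\to X$ almost surely.
\item[(ii)] Let the problem be reduced to $A_{11}=0$. If $m^{-1}A_{21}^\top\bar C_{22}$ converges, and the compression of $m^{-1}\bar C_{22}^\top\Pi\bar C_{22}$ to $J\cN$ has a limit of rank $n-j-k$, then $X_{\rm ctls}\to X$ almost surely.
\end{enumerate}
\end{theorem}

Collinear designs are treated in~\cite{Aishima2}. For $j=0$ and errors with bounded moments of order $2r$, Shklyar~\cite[Theorems 3.6 and 3.7]{Shklyar} proved strong consistency if $\sum_m\lambda_m^{-r}<\infty$ with $1\le r\le2$, or if $\sum_m(\sqrt m/\lambda_m)^r<\infty$ with $r\ge2$. Here $\lambda_m$ is the smallest eigenvalue of $\bar A^\top\bar A$. Unlike us, he does not need identically distributed rows.

\subsection{Related results on random sums and matrices}
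For sub-Gaussian noise without constraints, Cai and Zhang~\cite{CZ} identified $\sqrt{mp}$ as the critical squared signal for estimating a singular subspace. Under four moments, $\sqrt{mp}$ is also the scale of the largest eigenvalue of the centered Gram matrix~\cite{CP}. For heavy tails the diagonal of that matrix dominates~\cite{DPS}.

The exchange between moments and the number of simultaneous strong laws appears in Bai and Yin~\cite[Lemma 2]{BY}. Our conditions (N1) and (N2) below are weighted versions of the series used by Einmahl and Li~\cite{EL} for a single sum. Splitting the entries by size to bound a product of random and deterministic matrices is an idea used by Vershynin~\cite{Vershynin}.

\section{Problem setting and the aim of the analysis}\label{sec:aim}
From now on $j,k,n,\ell,\bar A$ and $X$ may all depend on $m$.

\begin{assumption}\label{as:E}
For a fixed $b\ge2$, the vectors $e_{is}\in\R^b$ $(i,s\ge1)$ are independent copies of a vector $e$ with mean zero and covariance $\sigma^2I$, $\sigma>0$. The matrix $E$ is the upper left $m\times p$ corner of the infinite array with rows $(e_{i1}^\top,e_{i2}^\top,\ldots)$.
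\end{assumption}

This includes arrays of i.i.d.\ entries. For $p\le b$ it is the noise assumption of Theorem~\ref{thm:old}. Rescaling the data leaves both estimators unchanged, so we take $\sigma=1$ in the proofs.

\begin{assumption}\label{as:seq}
The numbers $\lambda_m>0$ and the integers $k_m\ge0$, $p_m\ge b$, $2\le q_m\le p_m$ satisfy the following.
\begin{enumerate}
\item[(a)] The sequences $p_m$ and $\lambda_m/\sqrt m$ are nondecreasing, the ratios $p_{4m}/p_m$ and $\lambda_{4m}/\lambda_m$ are bounded, and $k_m,p_m\le m$ for large $m$.
\item[(b)] Either $m=O(\lambda_m)$, or $\min\{k_m,\lambda_m\}=O(m^{1-\eta})$ for some $\eta>0$.
\end{enumerate}
\end{assumption}

Part (b) holds whenever $\lambda_m$ is a power of $m$. It is used only for sufficiency.

\begin{definition}[Strong consistency on the class]
A model~\eqref{eq:model} with $m$ noisy rows is admissible if $k\le k_m$, $p\le p_m$, $q\le q_m$ and
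\begin{equation}\label{eq:signal}
|\bar A_\low v|^2\ge\lambda_m|v|^2\quad\text{for all }v\in\ker A_\up .
\end{equation}
An estimator $X'$ is strongly consistent on the class if, for each nonrandom sequence of admissible models, almost surely $X'$ exists for all large $m$ and $\|X'-X\|/(1+\|X\|)\to0$.
\end{definition}

Let $\xi=|e|^2$ and $H_m=\Ex[\xi^2;\xi\le\lambda_m]$. Our conditions on the noise concern its tail, a truncated variance and a truncated mean:
\begin{align}
&\sum_m p_m\Pr(\xi>\lambda_m)<\infty,\tag{N1}\\
&\sum_m\frac{p_m}{m}\exp\Bigl(-\frac{\varepsilon\lambda_m^2}{mH_m}\Bigr)<\infty\quad\text{for every }\varepsilon>0,\tag{N2}\\
&m\,\bigl\|\Ex[ee^\top-b^{-1}\xi I;\ \xi\le\lambda_m]\bigr\|=o(\lambda_m).\tag{N3}
\end{align}
The finitely many terms with $H_m=0$ are omitted. The conditions on the dimensions are
\begin{align}
k_m+\sqrt{m(q_m+\min\{p_m,\log m\})}&=o(\lambda_m),\tag{D1}\\
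k_m+\sqrt{mp_m}&=o(\lambda_m).\tag{D2}
\end{align}
We shall show that (N1)--(N3) together with (D1) characterize consistency of $X_{\rm ctls}$, and that (D2) takes the place of (D1) for $\widehat X$.

We use three known facts.

\medskip\noindent
\emph{Scalar sums.} Let $\zeta_1,\ldots,\zeta_M$ be i.i.d.\ and centered, with partial sums $S_m$. Put $V=M\Ex\zeta_1^2$ and $L=M\Ex|\zeta_1|^r$, where $r\ge4$. The Fuk--Nagaev inequality~\cite[Corollary 1.8]{Nagaev} and Etemadi's maximal inequality give
\begin{equation}\label{eq:FN}
\Pr\Bigl(\max_{m\le M}|S_m|\ge x\Bigr)\le K\exp(-cx^2/V)+KLx^{-r}\qquad(x>0),
\end{equation}
with constants depending only on $r$.

\medskip\noindent
\emph{Matrix sums.} Let $S$ be a sum of independent centered $h\times q$ matrices of norm at most $R$. Let $S_{\rm g}$ be the centered Gaussian matrix with the same covariance. Put $v_*=\sup_{|x|=|y|=1}\Ex(x^\top Sy)^2$ and $v=(h+q)v_*$, so that $v$ bounds $\|\Ex SS^\top\|$ and $\|\Ex S^\top S\|$. For $t\ge1$ and $N\ge3$,
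\begin{align}
\Pr\bigl(\|S\|>\Ex\|S_{\rm g}\|+K(\sqrt v+\sqrt{v_*t}+Rt^2)\bigr)&\le(h+q)\exp(-t),\label{eq:BvH}\\
\Pr(\|S\|>NR)&\le(h+q)(v/R^2)^N,\label{eq:Bennett}
\end{align}
where $K$ is universal. The first is edge universality~\cite[\S2.2.1]{BvH}, combined with $R^{1/3}v^{1/3}t^{2/3}\le\sqrt v+Rt^2$. The second follows from the matrix Bennett inequality~\cite[Theorem 6.1]{Tropp}. Both results are applied to the symmetric dilation of $S$.

\medskip\noindent
\emph{Decoupling}~\cite[Theorem 1]{dlP}. Let $Z_s$ be independent, let $(Z_s^*)$ be an independent copy, and let $g_{st}$ take values in a Banach space. With a universal $K$,
\begin{equation}\label{eq:dec}
\Pr\Bigl(\Bigl\|\sum_{s\ne t}g_{st}(Z_s,Z_t)\Bigr\|\ge x\Bigr)\le
K\Pr\Bigl(K\Bigl\|\sum_{s\ne t}g_{st}(Z_s,Z_t^*)\Bigr\|\ge x\Bigr).
\end{equation}

For necessity we need a converse of~\eqref{eq:FN}, which follows from a classical grouping argument.

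\begin{lemma}\label{lem:reverse}
If the $\zeta_i$ are symmetric and $V>0$, then $\exp(-Kx^2/V)\le K\Pr(|S_M|\ge x)+KLx^{-r}$, where $K$ depends only on $r$.
\end{lemma}
\begin{proof}
Let $N=\lceil8x^2/V\rceil$. If $L>N(V/N)^{r/2}$, then $Lx^{-r}\ge N^{-r}\ge\exp(-rN)$, which suffices.

Otherwise, Jensen's inequality $L\ge M(V/M)^{r/2}$ shows that $N\le M$. Form $N$ disjoint groups of $\lfloor M/N\rfloor$ terms. Each group sum has variance between $V/(2N)$ and $V/N$. By Rosenthal's inequality its $r$th absolute moment is at most $K(V/N)^{r/2}$. By symmetry and the Paley--Zygmund inequality, it is at least $\sqrt{V/(8N)}$ with probability at least $c$. The remaining terms have a nonnegative sum with probability at least $1/2$. Hence $\Pr(S_M\ge x)\ge c^N/2$.
\end{proof}

In the rest of the paper, $M$ runs over the powers of $4$.

\begin{lemma}\label{lem:cond}
Under Assumption~\ref{as:seq}(a), (N1) is equivalent to $\sum_MMp_M\Pr(\xi>\lambda_M)<\infty$. It implies that, for some $D\ge2$, for $r=D+2$ and for all $0<\delta\le1$,
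\begin{equation}\label{eq:tail}
\sum_MMp_M\Pr(\xi>\delta\lambda_M)\le K\delta^{-D},\qquad
\sum_MMp_M\lambda_M^{-r}\Ex[\xi^r;\xi\le\lambda_M]<\infty.
\end{equation}
Condition (N2) is equivalent to
\begin{equation}\label{eq:gauss}
\sum_Mp_M\exp\bigl(-\varepsilon\lambda_M^2/(MH_M)\bigr)<\infty\quad\text{for every }\varepsilon>0,
\end{equation}
and it implies $mH_m=o(\lambda_m^2)$ and $m=o(\lambda_m^2)$.
\end{lemma}
\begin{proof}
Between consecutive powers of $4$, the sequences $p_m$ and $\lambda_m$ change by bounded factors, while $H_m$ and $\Pr(\xi>\lambda_m)$ are monotone. This gives both equivalences. The last assertion holds because the terms of~\eqref{eq:gauss} tend to zero and $H_m$ is eventually bounded below.

Put $w_M=Mp_M$ and choose $D\ge2$ with $w_{4M}\le2^Dw_M$. Let $\delta=2^{-a}$ with an integer $a\ge0$. For $M\ge4^a$ we have $\lambda_{M/4^a}\le\delta\lambda_M$ and $w_M\le\delta^{-D}w_{M/4^a}$. The terms with $M<4^a$ contribute at most $K\delta^{-D}$. This proves the first bound in~\eqref{eq:tail} for these $\delta$, and monotonicity extends it to all $\delta$. Integrating it against $r\delta^{r-1}d\delta$ gives the second.
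\end{proof}

\section{Sufficient conditions obtained from orthogonal projections}\label{sec:suff}

\subsection{Deterministic analysis}
Fix an admissible model and put $\lambda=\lambda_m$. Let $P$ and $U$ have orthonormal columns, with $\ran(P)\supset J\cN$ and $\ran(U)\supset\bar C_\low\cN$. For a real number $\tau$, define
\[
\rho=\|P^\top(W-\tau I)P\|+\|U^\top EP\|^2.
\]
The next bound has no dimensional factor. As in~\cite{Shklyar}, it does not involve the largest eigenvalue of the design.

\begin{lemma}\label{lem:det}
\begin{enumerate}
\item[(i)] If $24\rho\le\lambda$, then $X_{\rm ctls}$ exists, is unique, and satisfies
$\|X_{\rm ctls}-X\|\le2(1+\|X\|)\sqrt{6\rho/\lambda}$.
\item[(ii)] For any shift $\mu$, the existence statement and the bound hold for $\widehat X$ with $\rho+|\mu-\tau|$ in place of $\rho$.
\item[(iii)] If $P=I$ and $\ran(U)\supset\ran(\bar C_\low)$, then the shift chosen from $G$ satisfies $|\mu-\tau|\le2\rho$.
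\end{enumerate}
\end{lemma}
\begin{proof}
Split $z\in\cN$ into $z_A\in\R^n$ and $z_B\in\R^\ell$. Then $z_A+Xz_B\in\ker A_\up$ and $\bar C_\low z=\bar A_\low(z_A+Xz_B)$. Put $\Phi(z)=|C_\low z|^2-\tau|Jz|^2$. Since
\[
2|\langle\bar C_\low z,EJz\rangle|\le\tfrac12|\bar C_\low z|^2+2\|U^\top EP\|^2|Jz|^2,
\]
we have
\begin{equation}\label{eq:Phi}
\Phi(z)\ge\tfrac12|\bar C_\low z|^2-2\rho|Jz|^2\ \ (z\in\cN),\qquad
\Phi(z)\le\rho|Jz|^2\ \ (z\in\ran(Y)).
\end{equation}

(i) For a feasible $X'$, take a basis $z_1,\ldots,z_\ell$ of $\ran(Y')$ such that the $Jz_i$ are orthonormal. The constraint reads $\Delta Jz_i=-C_\low z_i$, so the least value of $\|\Delta\|_{\rm F}^2$ is $\sum_i|C_\low z_i|^2$. We minimize this sum over all $\ell$-dimensional subspaces of $\cN$ on which $J$ is injective.

By~\eqref{eq:signal}, $C_\low$ is injective on $\cN\cap\ker J$. Hence, for $w\in J\cN$, there is a unique $z=Tw\in\cN$ that minimizes $|C_\low z|$ subject to $Jz=w$, and $T$ is linear. Consider the quadratic form $|C_\low Tw|^2$ on $J\cN$. Let $\mathcal S$ be the image under $T$ of the sum of its eigenspaces with eigenvalues at most $\tau+\rho$. Testing on $J\ran(Y)$ gives $\dim\mathcal S\ge\ell$. On $\mathcal S$ we have $\Phi(z)\le\rho|Jz|^2$, so~\eqref{eq:signal} and~\eqref{eq:Phi} yield
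\begin{equation}\label{eq:near}
\lambda|z_A+Xz_B|^2\le6\rho|z|^2.
\end{equation}
Since $|z|\le|z_A+Xz_B|+(1+\|X\|)|z_B|$ and $24\rho\le\lambda$, it follows that $|z|\le2(1+\|X\|)|z_B|$. Thus $\dim\mathcal S=\ell$, and $\mathcal S=\ran(Y')$ for exactly one $X'$. By Ky Fan's principle $\mathcal S$ is the unique minimizer, so $X'=X_{\rm ctls}$. Substituting $z=Y'u$ in~\eqref{eq:near} gives the bound.

(ii) We have $z^\top Fz=\Phi(z)-(\mu-\tau)|Jz|^2$. By~\eqref{eq:Phi}, the $\ell$ smallest Ritz values are at most $\rho+|\mu-\tau|$. On the span of their Ritz vectors, \eqref{eq:near} therefore holds with $6\rho+4|\mu-\tau|$ in place of $6\rho$. The argument ends as in (i).

(iii) The first inequality in~\eqref{eq:Phi} now holds for every $z$. Since $w^\top Gw=\min\{|C_\low z|^2:Jz=w\}$, the $\ell$ smallest eigenvalues of $G$ lie in $[\tau-2\rho,\tau+\rho]$.
\end{proof}

\subsection{Almost sure analysis of the projected noise}
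The matrices $P$ and $U$ may change arbitrarily with $m$. We therefore need failure probabilities that are summable in $m$, and we cannot afford to lose a logarithmic factor.

In this subsection we assume Assumptions~\ref{as:E} and~\ref{as:seq}(a) and (N1)--(N3). For $M/4<m\le M$, put $\lambda=\lambda_M$ and let $\bar p$ be $p_M$ rounded up to a multiple of $b$. For large $M$ we have $\bar p\le2M$ and $\lambda\ge c\sqrt M$. We extend $E$ to $\bar p$ columns and pad $P$ with zero rows.

Fix $0<\theta<1/8$ and $0<\delta<1$, and put $\alpha=\theta/(D+2)$. Constants $K$ do not depend on $\delta$, but the meaning of ``large $M$'' may. By~\eqref{eq:tail},
\begin{equation}\label{eq:pi}
\pi:=\Pr(\xi>\lambda M^{-\alpha})\le KM^{D\alpha-1}/\bar p.
\end{equation}
Form $E'$ from $E$ by keeping the blocks with $|e_{is}|^2\le\lambda M^{-\alpha}$, setting the others to zero, and subtracting the expectation. Form $E''$ in the same way from the blocks with $\lambda M^{-\alpha}<|e_{is}|^2\le\delta\lambda$. Put $\widetilde E=E'+E''$.

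\begin{lemma}\label{lem:linear}
The following holds for all large $M$. Let $P\in\R^{\bar p\times q}$ be nonrandom with orthonormal columns. Let $U\in\R^{m\times h}$, $h\le2M$, be any nonrandom matrix, and let $u_*$ be its largest row norm. With probability at least $1-M^{-6}$,
\begin{align}
\|U^\top E'P\|^2&\le K\|U\|^2(h+q+\log M)+K\delta\lambda u_*^2,\label{eq:small}\\
\|U^\top E''P\|^2&\le K\|U\|^2\lambda M^{\theta-1}(1+h/\bar p)+K\delta\lambda u_*^2.\label{eq:large}
\end{align}
\end{lemma}
\begin{proof}
Both products are sums of independent centered matrices, one for each block.

The blocks of $E'$ have covariance at most $I$, so $v_*\le\|U\|^2$. Let $Z$ be a standard Gaussian matrix. Then $U^\top ZP$ has the law of $S_{\rm g}$ plus an independent centered matrix, so
\[
\Ex\|S_{\rm g}\|\le\Ex\|U^\top ZP\|\le\|U\|(\sqrt h+\sqrt q).
\]
Apply~\eqref{eq:BvH} with $R=2u_*\sqrt{\lambda M^{-\alpha}}$ and $t=8\log M$. Since $Rt^2\le u_*\sqrt{\delta\lambda}$ for large $M$, we obtain~\eqref{eq:small}.

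The blocks of $E''$ have covariance at most $\lambda\pi I$, so $v\le(h+q)\|U\|^2\lambda\pi$. Apply~\eqref{eq:Bennett} with $R=2u_*\sqrt{\delta\lambda}+M^\alpha\sqrt v$ and $N=4/\alpha$. Together with~\eqref{eq:pi}, this gives~\eqref{eq:large}. Each of the two failure probabilities is at most $4M\cdot M^{-8}$.
\end{proof}

\begin{lemma}\label{lem:key}
There are numbers $\tau_m$ with the following property. Take nonrandom sequences $P\in\R^{p\times q}$, $p\le p_m$, and $U\in\R^{m\times h}$, both with orthonormal columns. Then almost surely
\begin{equation}\label{eq:A}
\|P^\top(W-\tau_mI)P\|\le K\sqrt{m(q+\min\{p_m,\log m\})}+o(\lambda_m).
\end{equation}
If $h=O(p_m+m^{1-\eta})$ for some $\eta>0$, or if $m=O(\lambda_m)$, then also almost surely
\begin{equation}\label{eq:B}
\|U^\top EP\|^2\le K(h+q)+o(\lambda_m).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to prove, for each fixed $\delta$, that both bounds eventually hold with $K\delta\lambda$ in place of $o(\lambda_m)$. Let $\off(\cdot)$ set the diagonal $b\times b$ blocks of a matrix to zero. This at most doubles the norm.

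\emph{Step 1: truncation.} By~\eqref{eq:tail} and the Borel--Cantelli lemma, almost surely $|e_{is}|^2\le\delta\lambda$ for all $i\le M$ and $s\le\bar p/b$ when $M$ is large. Each block of $E-\widetilde E$ then equals $-\Ex[e;\xi>\delta\lambda]$. By the Cauchy--Schwarz inequality,
\[
\|E-\widetilde E\|_{\rm F}^2\le M\bar p\Pr(\xi>\delta\lambda)\to0.
\]
Lemma~\ref{lem:linear} with $U=I$ and $P=I$ gives $\|\widetilde E\|^2\le K(M+\lambda M^\theta)=O(\lambda^2)$ eventually. Hence $\|W-\widetilde E^\top\widetilde E\|=o(\lambda)$ almost surely.

\emph{Step 2: diagonal blocks.} Let $g_M$ be any functions with $|g_M(e)|\le\xi\,1\{\xi\le\lambda\}$. A union bound over $s$ in~\eqref{eq:FN}, together with~\eqref{eq:tail} and~\eqref{eq:gauss}, gives
\begin{equation}\label{eq:col}
\max_{s\le\bar p/b}\ \max_{m\le M}\Bigl|\sum_{i\le m}\bigl(g_M(e_{is})-\Ex g_M(e)\bigr)\Bigr|=o(\lambda)\quad\text{almost surely}.
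\end{equation}
Apply this to the entries of $ee^\top1\{\xi\le\lambda\}$, and set $\tau_m=mb^{-1}\Ex[\xi;\xi\le\lambda]$. By Step~1 and (N3), the diagonal blocks of $W$ are uniformly $\tau_mI+o(\lambda)$. For~\eqref{eq:A}, it remains to bound $P^\top\off(\widetilde E^\top\widetilde E)P$.

\emph{Step 3: off-diagonal blocks when $\bar p>\frac14\log M$.} Let $\widetilde E^*$ be an independent copy of $\widetilde E$. Put $\Gamma=\widetilde E^*P$ and $q'=q+\log M$. Apply Lemma~\ref{lem:linear} with $U=I$ and with each $U=f_i$. Outside an event of probability $(M+1)M^{-6}$,
\[
\|\Gamma\|^2\le K(M+\lambda M^\theta/\bar p+\delta\lambda),\qquad
\max_i|\Gamma^\top f_i|^2\le K(q'+\delta\lambda).
\]
Condition on $\Gamma$ and apply the lemma again, with $U=\Gamma$ and $h=q\le\bar p$. With total failure probability $O(M^{-5})$,
\begin{align*}
\|\Gamma^\top\widetilde EP\|^2
&\le K(M+\lambda M^\theta/\bar p+\delta\lambda)(q'+\lambda M^{\theta-1})+K\delta\lambda(q'+\delta\lambda)\\
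&\le K(Mq'+\delta^2\lambda^2).
\end{align*}
In the last line we used $q'/\bar p\le5$, $M^\theta=o(\lambda)$, $M^{2\theta-1}\to0$, and $\delta\lambda q'\le\delta^2\lambda^2+3Mq'$.

The same estimate applies when $P$ is the embedding of a single block. It therefore bounds all diagonal blocks of $\widetilde E^{*\top}\widetilde E$, with failure probability $O(M^{-4})$. Subtract these blocks and use~\eqref{eq:dec}, taking the block columns of $\widetilde E$ as the $Z_s$. We obtain
\[
\Pr\bigl(\|P^\top\off(\widetilde E^\top\widetilde E)P\|>K(\sqrt{Mq'}+\delta\lambda)\bigr)\le KM^{-4}.
\]
This is summable in $m$, and in the present case $\log M\le K\min\{p_m,\log m\}$.

\emph{Step 4: off-diagonal blocks when $\bar p\le\frac14\log M$.} For a unit vector $x$ with blocks $x_s$,
\[
x^\top\off(\widetilde E^\top\widetilde E)x=\sum_{i\le m}\zeta_i,\qquad
\zeta_i=\sum_{s\ne t}(x_s^\top\widetilde e_{is})(x_t^\top\widetilde e_{it}),
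\]
where the $\widetilde e_{is}$ are the blocks of $\widetilde E$. The $\zeta_i$ are i.i.d.\ and centered, and $\Ex\zeta_i^2\le2$. Minkowski's inequality and Lemma~\ref{lem:cond} give $\Ex\zeta_i^4\le K\bar p^4H_M^2\le K\bar p^4\lambda^4/M^2$. Apply~\eqref{eq:FN} with $r=4$ on a $1/4$-net of the sphere with at most $9^{\bar p}\le M^{0.55}$ points. The probability that
\[
\max_{m\le M}\|\off(\widetilde E^\top\widetilde E)\|>K(\sqrt{M\bar p}+\delta\lambda)
\]
is at most $K\exp(-c\delta^2\lambda^2/M)+K\delta^{-4}M^{-0.45}\log^4M$. This is summable in $M$, by~\eqref{eq:gauss} and because $H_M$ is eventually bounded below. Since now $\bar p\le K\min\{p_m,\log m\}$, the proof of~\eqref{eq:A} is complete.

\emph{Step 5: the bound~\eqref{eq:B}.} If $h=O(p_m+m^{1-\eta})$, choose $\theta<\eta$. Then $M^{\theta-1}(1+h/\bar p)\to0$, and~\eqref{eq:B} follows from Step~1 and Lemma~\ref{lem:linear}.

Suppose instead that $m=O(\lambda_m)$. By Step~1 and~\eqref{eq:small}, it suffices to show $\|E''\|^2=o(\lambda)$. Write $E''=Z-\Ex Z$, where $Z$ is the matrix before centering. By~\eqref{eq:pi}, $\|\Ex Z\|_{\rm F}^2\le M\bar p\pi\le KM^\theta$. The probability that one of the first $M$ rows has two nonzero blocks is at most $M(\bar p\pi)^2\le KM^{2\theta-1}$, which is summable in $M$. So $Z^\top Z$ is eventually block diagonal. With $g_M(e)=\xi\,1\{\lambda M^{-\alpha}<\xi\le\delta\lambda\}$, \eqref{eq:col} gives
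\[
\|Z\|^2\le\max_s\sum_{i\le M}g_M(e_{is})\le o(\lambda)+M\Ex[\xi;\xi>\lambda M^{-\alpha}]=o(\lambda).\qedhere
\]
\end{proof}

\begin{theorem}[Strong consistency]\label{thm:suff}
Suppose that Assumptions~\ref{as:E} and~\ref{as:seq} and (N1)--(N3) hold. Under (D1), $X_{\rm ctls}$ is strongly consistent on the class and is almost surely unique for large $m$. Under (D2), $\widehat X$ is strongly consistent on the class.
\end{theorem}
\begin{proof}
In both cases $k_m=o(\lambda_m)$. Assumption~\ref{as:seq}(b) then gives $m=O(\lambda_m)$ or $k_m=O(m^{1-\eta})$, so~\eqref{eq:B} applies whenever $h\le k+p$.

For $X_{\rm ctls}$, let $P$ and $U$ be orthonormal bases of $J\cN$ and $\bar C_\low\cN$. Then $h\le k+q$ and $q\le\sqrt{mq}$. Lemma~\ref{lem:key} and (D1) give $\rho=o(\lambda_m)$ almost surely, and Lemma~\ref{lem:det}(i) applies.

For $\widehat X$, take $P=I_p$ and an orthonormal basis $U$ of $\ran(\bar C_\low)$. Then $h\le k+p$. Lemma~\ref{lem:key} and (D2) give $\rho=o(\lambda_m)$ almost surely, and Lemma~\ref{lem:det}(ii) and (iii) apply.
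\end{proof}

\section{Necessity and the exact consistency criteria}\label{sec:nec}
In this section $\lambda=\lambda_m$. When a model is specified only for some $m$, any admissible model may be used for the others. We begin with two observations.

First, let $k=0$ and $\ell=1$, and let $x'$ be either estimator. Then $(x',-1)$ is an eigenvector of the compression of $C_\low^\top C_\low$ to $\cN$. For $\widehat X$ this holds because $J=I$. For $X_{\rm ctls}$ it holds because that vector minimizes the Rayleigh quotient on an open subset of $\cN$. If $(x',-1)$ is an eigenvector of a symmetric matrix $S$, then $[I\ \ x'](S-\tau I)$ annihilates it for every $\tau$. Hence, for $|x|\le1$ and $|x'-x|\le1$,
\begin{equation}\label{eq:resid}
\Bigl|[I\ \ x]\,S\begin{bmatrix}x\\-1\end{bmatrix}\Bigr|\le K|x'-x|\,\|S-\tau I\|.
\end{equation}

Second, let $\mathcal I$ be a set of $N\ge1$ columns outside the block that contains column $t$. For $s\in\mathcal I$, the entry $W_{st}$ is a sum of $m$ i.i.d.\ variables with mean zero and variance one, and only finitely many laws occur. The central limit theorem gives $\Pr(|W_{st}|<0.2\sqrt m)\le1/4$ for large $m$, uniformly in $s,t$. Markov's inequality for the number of such $s$ yields
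\begin{equation}\label{eq:clt}
\Pr\Bigl(\sum_{s\in\mathcal I}|W_{st}|\ge0.1N\sqrt m\Bigr)\ge\frac12.
\end{equation}

\subsection{Consequences of consistency for the noise}
Let $W_m$ be the Gram matrix of the $m\times p_m$ corner of the noise array.

\begin{lemma}\label{lem:iso}
Under Assumptions~\ref{as:E} and~\ref{as:seq}(a), suppose that either estimator is strongly consistent on the class. Then, for all nonrandom sequences of unit vectors $u_m,v_m\in\R^{p_m}$,
\begin{equation}\label{eq:iso}
u_m^\top W_mu_m-v_m^\top W_mv_m=o(\lambda_m)\quad\text{almost surely}.
\end{equation}
\end{lemma}
\begin{proof}
Put $p=p_m$. Take a unit vector $u\perp f_p$, depending on $m$, and let $P=[u\ \ f_p]$. Consider four models with $k=0$, $\ell=1$ and exact rows spanning $\ran(P)^\perp$:
\[
\bar C_\low=\pm\sqrt\lambda\,f_1(u+xf_p)^\top,\qquad Y=xu-f_p,\qquad x\in\{0,1\}.
\]
They are admissible, with $q=2$. Put $w=(1,x)^\top$, $y=(x,-1)^\top$, $g=P^\top E^\top f_1$ and $V=P^\top W_mP$. The compressed Gram matrix $S$ satisfies
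\[
S=\lambda ww^\top\pm\sqrt\lambda(wg^\top+gw^\top)+V,\qquad
w^\top Sy=\pm\sqrt\lambda\,|w|^2g^\top y+w^\top Vy.
\]
The pair $(g^\top y,w^\top Vy)$ equals $(-g_2,-V_{12})$ for $x=0$ and $(g_1-g_2,V_{11}-V_{22})$ for $x=1$. Hence $\Theta=\sqrt\lambda|g|+\|V-V_{22}I\|$ is at most a constant times the largest of the four values $|w^\top Sy|$. Also $\|S-V_{22}I\|\le K(\lambda+\Theta)$.

Consistency and~\eqref{eq:resid} now give $\Theta\le o(1)(\lambda+\Theta)$, so $\Theta=o(\lambda)$ almost surely. Choosing $u$ so that $u_m\in\ran(P)$, we get $u_m^\top W_mu_m-f_p^\top W_mf_p=o(\lambda)$. The same holds for $v_m$.
\end{proof}

Property~\eqref{eq:iso} tests only one pair of directions at each sample size. The next proof tests different directions at different sample sizes of the same order.

\begin{lemma}\label{lem:nec}
Under Assumptions~\ref{as:E} and~\ref{as:seq}(a), property~\eqref{eq:iso} implies (N1)--(N3) and $m\min\{p_m,\log m\}=o(\lambda_m^2)$.
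\end{lemma}
\begin{proof}
Let $\phi$ range over the quadratic forms $x_a^2-x_{a'}^2$ and $2x_ax_{a'}$ on $\R^b$, where $a<a'$. Each equals $(u^\top x)^2-(v^\top x)^2$ for some unit vectors $u,v$. The squares of the two forms belonging to one pair add up to $(x_a^2+x_{a'}^2)^2$. Thus
\begin{equation}\label{eq:phi}
\Ex\phi(e)=0,\qquad \xi/b\le\max_\phi|\phi(e)|\le\xi.
\end{equation}
For $1\le s\le\lfloor p_M/b\rfloor$, place $u,v$ in block $s$ at the two sample sizes $M+s$ and $2M+s$. For large $M$, all these sizes are distinct and lie in $(M,3M]$. Subtracting the two instances of~\eqref{eq:iso} gives
\[
\max_s\Bigl|\sum_{M+s<i\le2M+s}\phi(e_{is})\Bigr|=o(\lambda_M)\quad\text{almost surely}.
\]
The sums for different pairs $(M,s)$ involve disjoint sets of blocks, so they are independent. By the second Borel--Cantelli lemma,
\begin{equation}\label{eq:BC}
\sum_Mp_Ma_M(\varepsilon)<\infty\ \text{ for all }\varepsilon>0,\qquad
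a_M(\varepsilon):=\max_\phi\Pr\Bigl(\Bigl|\sum_{i\le M}\phi(e_{i1})\Bigr|\ge\varepsilon\lambda_M\Bigr).
\end{equation}

\emph{Condition (N1).} Put $\psi_i=\phi(e_{i1})-\phi(e_{i2})$. L\'evy's inequality gives $\Pr(\max_{i\le M}|\psi_i|>2\varepsilon\lambda_M)\le4a_M(\varepsilon)$, which tends to zero. Therefore, for large $M$,
\[
M\Pr(|\phi(e)|>3\varepsilon\lambda_M)\le2M\Pr(|\psi_1|>2\varepsilon\lambda_M)\le16a_M(\varepsilon).
\]
Take $\varepsilon=1/(3b)$ and use~\eqref{eq:phi}, \eqref{eq:BC} and Lemma~\ref{lem:cond}.

\emph{Condition (N2).} Put $\phi_M(e)=\phi(e)1\{\xi\le\lambda_M\}$ and $\zeta_i=\phi_M(e_{i1})-\phi_M(e_{i2})$. Since $\Ex\phi_M(e)\to0$, \eqref{eq:phi} shows that for each large $M$ some $\phi$ has $\Ex\zeta_1^2\ge cH_M$. Lemma~\ref{lem:reverse} with $x=2\varepsilon\lambda_M$ and $r=D+2$ gives
\[
\exp\Bigl(-\frac{K\varepsilon^2\lambda_M^2}{MH_M}\Bigr)\le
K\Bigl(a_M(\varepsilon)+M\Pr(\xi>\lambda_M)+\frac{M\Ex[\xi^r;\xi\le\lambda_M]}{(\varepsilon\lambda_M)^r}\Bigr).
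\]
Multiply by $p_M$ and sum. By~\eqref{eq:BC} and~\eqref{eq:tail}, we obtain~\eqref{eq:gauss}.

\emph{Condition (N3).} We now know that $m\Pr(\xi>\lambda_m)\to0$ and $mH_m=o(\lambda_m^2)$. By truncation and Chebyshev's inequality,
\[
\sum_{i\le m}\phi(e_{i1})=m\Ex[\phi(e);\xi\le\lambda_m]+o_P(\lambda_m).
\]
The left side is $o(\lambda_m)$ almost surely by~\eqref{eq:iso}. Every entry of $ee^\top-b^{-1}\xi I$ is a linear combination of the $\phi(e)$, so (N3) follows.

\emph{The last assertion.} Let $N=\min\{p_M-b,\lfloor\frac14\log_2M\rfloor\}$. Since $M=o(\lambda_M^2)$, it suffices to show $MN=o(\lambda_M^2)$, and we may restrict attention to those $M$ with $N\ge1$.

Let $\mathcal I=\{b+1,\ldots,b+N\}$. Assign the $2^N$ vectors $u=N^{-1/2}\sum_{s\in\mathcal I}\pm f_s$ to the sample sizes $m=M+1,\ldots,M+2^N$, one to each. Applying~\eqref{eq:iso} to $(u\pm f_1)/\sqrt2$ gives $u^\top W_mf_1=o(\lambda_M)$ almost surely, uniformly over these $u$. The differences $u^\top W_mf_1-u^\top W_Mf_1$ are centered, and their variances add up to at most $4^N\le\sqrt M$. Their maximum is thus $o_P(\lambda_M)$, and
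\[
N^{-1/2}\sum_{s\in\mathcal I}|(W_M)_{s1}|=\max_u|u^\top W_Mf_1|=o_P(\lambda_M).
\]
By~\eqref{eq:clt}, this forces $\sqrt{MN}=o(\lambda_M)$.
\end{proof}

\subsection{Criteria for the two estimators}
\begin{theorem}[Criterion for the CTLS solution]\label{thm:ctls}
Under Assumptions~\ref{as:E} and~\ref{as:seq}, $X_{\rm ctls}$ is strongly consistent on the class if and only if (N1)--(N3) and (D1) hold.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. We prove necessity by an argument valid for both estimators. After Lemmas~\ref{lem:iso} and~\ref{lem:nec}, it remains to show $k_m=o(\lambda_m)$ and $mq_m=o(\lambda_m^2)$.

Suppose that $k_m\ge c\lambda_m$ along a subsequence. Take $j=0$, $n=k=k_m$, $\ell=1$, $X=0$ and $\bar A_\low=\sqrt\lambda\,[I_k\ \ 0]^\top$. Both estimators equal the ordinary least squares solution $\lambda^{-1/2}(E_{11},\ldots,E_{k1})^\top$. For $\widehat X$, note that $\mu$ is the residual sum of squares, so $F$ is positive semidefinite and its kernel is the line given by this solution. By the law of large numbers the squared error is $(1+o(1))k_m/\lambda_m$, a contradiction.

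Suppose that $mq_m\ge c\lambda_m^2$ along a subsequence, and put $d=\min\{q_m,\lceil\lambda^2/m\rceil\}$. Along it, $d\to\infty$ and $d\le\sqrt{md}\asymp\lambda$. Let $E$ have $d$ columns, and put $\omega=(W_{1d},\ldots,W_{d-1,d})^\top$ and $U=[I_{d-1}\ \ 0]^\top$. Lemmas~\ref{lem:key} and~\ref{lem:nec} and~\eqref{eq:clt} give
\begin{equation}\label{eq:crit}
\|W-\tau_mI\|+\|U^\top E\|^2=O(\lambda)\ \text{ almost surely},\qquad
\Pr(|\omega|\ge c\lambda)\ge\tfrac12.
\end{equation}
Take the two models with $j=k=0$, $\ell=1$, $X=0$ and $\bar A_\low=\pm\sqrt\lambda\,U$. For $S=C_\low^\top C_\low$ we have $\|S-\tau_mI\|=O(\lambda)$. Consistency and~\eqref{eq:resid} give $|\omega\pm\sqrt\lambda\,U^\top Ef_d|=o(\lambda)$ for both signs. Hence $|\omega|=o(\lambda)$ almost surely, contrary to~\eqref{eq:crit}.
\end{proof}

\begin{theorem}[Criterion for the projection estimator]\label{thm:proj}
Let Assumptions~\ref{as:E} and~\ref{as:seq} hold, with $k_m\ge1$ for all large $m$. Then $\widehat X$ is strongly consistent on the class if and only if (N1)--(N3) and (D2) hold.
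\end{theorem}
\begin{proof}
By Theorem~\ref{thm:suff} and the preceding proof, only the necessity of $mp_m=o(\lambda_m^2)$ remains. Suppose that $mp_m\ge c\lambda_m^2$ along a subsequence. With $d=\min\{p_m,\lceil\lambda^2/m\rceil\}$, \eqref{eq:crit} holds as before. Take
\[
k=\ell=1,\quad n=p=d,\quad A_\up=[0\ \ I_{d-1}],\quad X=f_1,\quad \bar A_\low=\sqrt\lambda\,f_1f_1^\top .
\]
This model is admissible, with $q=1$. Here $G=E^\top\Pi E$ and $\mu$ is its smallest eigenvalue, so $W-\mu I$ is positive semidefinite. The space $\cN$ is spanned by the first and last coordinate vectors, and the compression of $F$ to it is
\[
S=\begin{bmatrix}\lambda&\lambda+\sqrt\lambda E_{1d}\\
\lambda+\sqrt\lambda E_{1d}&\lambda+2\sqrt\lambda E_{1d}+W_{dd}-\mu\end{bmatrix}.
\]
The first entry $x'$ of $\widehat X$ satisfies $x'(S_{22}-S_{11})=(x'^2-1)S_{12}$. Since $x'\to1$ and $E_{1d}=O_P(1)$, we get $W_{dd}-\mu=o_P(\lambda)$. With~\eqref{eq:crit}, this gives $\|W-\mu I\|=O_P(\lambda)$. By positive semidefiniteness,
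\[
|\omega|^2\le|(W-\mu I)f_d|^2\le\|W-\mu I\|(W_{dd}-\mu)=o_P(\lambda^2),
\]
which contradicts~\eqref{eq:crit}.
\end{proof}

\begin{corollary}[Power growth]\label{cor:power}
In Theorem~\ref{thm:ctls}, let $\lambda_m=cm^\beta$ with $\beta>1/2$, and let $p_m\asymp m^\gamma$ with $0\le\gamma\le1$. Then $X_{\rm ctls}$ is strongly consistent on the class if and only if
\[
k_m=o(m^\beta),\qquad q_m=o(m^{2\beta-1}),\qquad \Ex|e|^{2(1+\gamma)/\beta}<\infty.
\]
If $k_m\ge1$, the same holds for $\widehat X$ with $p_m$ in place of $q_m$.
\end{corollary}
\begin{proof}
Condition (N1) is equivalent to $\Ex\xi^{(1+\gamma)/\beta}<\infty$. We show that this implies (N2) and (N3). Put $x_m=mH_m/\lambda_m^2$.

If $\gamma>0$, then $x_m\le Km^{1-\min\{1+\gamma,2\beta\}}$, which gives (N2). If $\gamma=0$, then $\sum_mx_m/m\le K\Ex\xi^{1/\beta}$ by Fubini's theorem, and (N2) follows from $\exp(-\varepsilon/x)\le x/\varepsilon$.

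The norm in (N3) is at most $\Ex[\xi;\xi>\lambda_m]$. This is $o(1)$, which suffices for $\beta\ge1$. For $\beta<1$ it is $o(\lambda_m^{1-1/\beta})=o(\lambda_m/m)$.
\end{proof}

\begin{corollary}[Light tails]\label{cor:light}
In Theorem~\ref{thm:ctls}, let $\Ex|e|^8<\infty$. Then $X_{\rm ctls}$ is strongly consistent on the class if and only if
\[
k_m+\sqrt{m\,(q_m+\min\{p_m,\log m\}+\log\log m)}=o(\lambda_m).
\]
\end{corollary}
\begin{proof}
Since $p_m\le m$ and $\lambda_m\ge c\sqrt m$, the bound $\Ex\xi^4<\infty$ gives (N1), (N3) and $H_m\asymp1$. Under (D1), $\log p_m=o(\lambda_m^2/m)$. Condition~\eqref{eq:gauss} then says that $\sum_\nu\exp(-\varepsilon a_\nu)<\infty$ for all $\varepsilon>0$, where $a_\nu=4^{-\nu}\lambda_{4^\nu}^2$. As $a_\nu$ is nondecreasing, this is equivalent to $a_\nu/\log\nu\to\infty$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:old} follows from Corollary~\ref{cor:power} with $\beta=1$ and $\gamma=0$. We only need~\eqref{eq:signal} with $\lambda_m=cm$ for large $m$. In case (i), the limiting form on $\cN$ has kernel $\ran(Y)$, which contains no nonzero vector $(v,0)$. In case (ii), the same reasoning gives $|\Pi\bar A_{22}v_2|^2\ge cm|v_2|^2$ for $v=(v_1,v_2)\in\ker A_\up$. Moreover,
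\[
|\bar A_\low v|^2=|\Pi\bar A_{22}v_2|^2+|A_{21}(v_1+R_mv_2)|^2,\qquad
R_m=(A_{21}^\top A_{21})^{-1}A_{21}^\top\bar A_{22},
\]
where $R_m$ is bounded and $m^{-1}A_{21}^\top A_{21}$ has a positive definite limit.
\end{remark}

\begin{remark}
Let $\lambda_m=m^{3/4}$, $p_m\asymp\sqrt m$, $q_m=2$, $k_m=1$ and $\Ex|e|^4<\infty$. Then $X_{\rm ctls}$ is strongly consistent on the class and $\widehat X$ is not. The loss comes from the shift, which is computed without the exact rows. If $\mu$ is instead the smallest eigenvalue of the form $|C_\low Tw|^2$ in the proof of Lemma~\ref{lem:det}, then~\eqref{eq:Phi} gives $|\mu-\tau|\le2\rho$ with the $\rho$ used for $X_{\rm ctls}$. By Lemma~\ref{lem:det}(ii), the modified estimator is strongly consistent under (N1)--(N3) and (D1).
\end{remark}

\section{Conclusion}\label{sec:concl}
Theorems~\ref{thm:ctls} and~\ref{thm:proj} extend Aishima's two consistency theorems to growing dimensions and weak designs, with conditions that are necessary as well as sufficient. For the CTLS solution, exact rows reduce the dimension in the threshold from $p$ to $q+\min\{p,\log m\}$, while the tail condition still depends on all $p$ noisy columns. The main tools are Lemma~\ref{lem:key}, which bounds the projected noise without logarithmic loss, and Lemmas~\ref{lem:iso} and~\ref{lem:nec}, which recover the noise conditions from consistency.

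Necessity refers to the whole class: when a condition fails, some admissible sequence of models makes the estimator inconsistent, although other sequences may not. We claim no lower bound for other estimators. Sufficiency also remains open in the narrow range excluded by Assumption~\ref{as:seq}(b), for example when $k_m$ and $\lambda_m$ are both $m^{1-o(1)}$ and $o(m)$.

\end{document}
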